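# THE LIMITS OF LINEAR RELAXATIONS FOR THE MAXIMUM INDUCED BIPARTITE SUBGRAPH PROBLEM WITH EDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph on $n$ nodes with nonnegative edge weights. The maximum induced bipartite subgraph problem (MIBSP) asks for a heaviest induced bipartite subgraph of $G$. Cornaz and Mahjoub formulated it by means of dependent set inequalities and observed that the linear relaxation appears to be weak. We determine, up to a factor $n^{o(1)}$, the best worst-case integrality gap of a linear relaxation with $2^{n^{o(1)}}$ inequalities. The relaxation may use additional variables and may depend arbitrarily on $G$, but not on the weights. The inequalities of Cornaz and Mahjoub can leave a gap of $n^{2-o(1)}$, whereas the trivial inequalities and one suitable rank inequality always give $O(n)$. We show that there are graphs on which every relaxation with $2^{n^{o(1)}}$ inequalities has gap at least $n^{1-o(1)}$. For cographs, where the node-weighted problem has an exact formulation of polynomial size, the optimal exponent is $1/2$. The same holds for perfect graphs. As a consequence of the proof, the known $O(\sqrt n)$ gap of graph-dependent linear relaxations of the stable set problem also has the optimal exponent.

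**Key words.** induced bipartite subgraph, edge weight, integrality gap, extended formulation, cograph, stable set

**AMS subject classifications.** 90C27, 90C57, 68Q17

## 1. Introduction

Consider a graph $G=(V,E)$ with $n$ nodes and $m$ edges, and a weight vector $w\in\mathbb R^E_+$. In the *maximum induced bipartite subgraph problem* (MIBSP) one chooses a node set that induces a bipartite graph, so as to maximize the weight of the induced edges. Cornaz and Mahjoub [9] gave an integer programming formulation of this problem and showed that its linear relaxation can be solved in polynomial time. They proved that this relaxation is integral only for bipartite graphs, and they proposed three further classes of inequalities to strengthen it.

In this paper we ask how far such strengthening can go. We allow any valid inequalities, any additional variables, and unlimited time to build the relaxation from $G$. We require only that it not depend on $w$ and that it have at most $s$ inequalities, where $s\ge n$. For large $n$ we construct a graph on which every such relaxation has integrality gap at least
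$$\frac{n}{2^{O(\sqrt{\log n\log\log n})}\log^4 s},$$
and a cograph on which every such relaxation has gap
$$\Omega\left(\frac{\sqrt{n/\log n}}{\log^2 s}\right).$$
Relaxations with $O(n^2)$ inequalities achieve gaps $O(n)$ and $O(\sqrt n)$, respectively. So both exponents are optimal for $s=2^{n^{o(1)}}$.

The polytope of the node-weighted problem was studied by Barahona and Mahjoub [2] and by Fouilhoux and Mahjoub [13]. For cographs it has an extended formulation of polynomial size. The second bound is thus due entirely to moving the weights from the nodes to the edges.

Lower bounds on the size of extended formulations go back to Yannakakis [19]. For the clique problem, Braun, Fiorini, Pokutta, and Steurer [4] proved that small relaxations have gap at least $n^{1/2-\varepsilon}$, and Braverman and Moitra [5] raised this to $n^{1-\varepsilon}$. In their model one relaxation must serve all graphs on $n$ nodes. This excludes systems like that of [9], whose constraints are read from the graph.

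The closest earlier work is that of Bazzi, Fiorini, Pokutta, and Svensson [3], who let the relaxation depend on the graph. For the stable set problem they showed that polynomial size forces an unbounded gap. They also derived from a result of Feige and Jozeph [12] a relaxation of size $O(n)$ and gap $O(\sqrt n)$. As noted in [10], combining [3] with the work of Kothari, Meka, and Raghavendra [15] shows that gap 2 requires size $2^{n^{\Omega(1)}}$. The recent preprint [20] uses bounded independence to obtain exponential lower bounds for linear and semidefinite formulations, and it treats the stable set problem at every fixed gap. We know of no earlier lower bound that reaches the exponent $1/2$ in this model, and of no corresponding study of the MIBSP.

Our proof uses no lifting theorem. Following Chan, Lee, Raghavendra, and Steurer [6], we regard the slacks of the inequalities as probability densities and test them against a signed measure. Like [20], we rely on bounded independence. Our main step is to show that, for a random objective function, a signed measure that is an affine function of the objective already suffices. For bounded independence it loses only a factor $O(\log s)$, whatever the size of the alphabet. This is what gives the exact exponents.

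Section 2 contains the definitions, a lower bound for the system of [9], and the two upper bounds. In section 3 we prove a general theorem on polyhedra with few inequalities. We apply it to cographs in section 4 and to general graphs in section 5. Section 6 collects the consequences.

## 2. Definitions, notation, and preliminary results

**2.1. Definitions and notation.** Graphs are simple, and $\log$ is the logarithm to base 2. The incidence vector of a set $S$ is $\chi^S$, and $x(S)=\sum_{e\in S}x(e)$. Let $\mathcal B(G)$ be the family of edge sets of induced bipartite subgraphs of $G$. We put
$$\mathrm{IBSP}(G)=\mathrm{conv}\{\chi^B: B\in\mathcal B(G)\},\qquad \mathrm{opt}(w)=\max\{w(B):B\in\mathcal B(G)\}.$$
We write $\mathrm{STAB}(G)$ for the stable set polytope, and $\mathrm{BP}(G)$ for the convex hull of the incidence vectors of the node sets that induce bipartite graphs.

A polyhedron has *size at most $s$* if it is a coordinate projection of a polyhedron defined by at most $s$ inequalities and any number of equations. A *relaxation* of the MIBSP on $G$ is a polyhedron $Q\subseteq\mathbb R^E$ that contains $\mathrm{IBSP}(G)$. Its *gap* is
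$$\sup\left\{\frac{wx}{\mathrm{opt}(w)}: x\in Q,\ w\in\mathbb R^E_+\setminus\{0\}\right\}.$$
Relaxations of $\mathrm{STAB}(G)$ and $\mathrm{BP}(G)$, and their gaps, are defined in the same way with node weights.

The *join* of two disjoint graphs is obtained by adding all edges between them. The two graphs are its *sides*, and the added edges are the *cross edges*. An edge on one side and a node on the other form a triangle, which gives the following.

**Remark 2.1.** *A node set that meets both sides of a join induces a bipartite graph if and only if it meets each side in a stable set.*

A *cograph* is a graph built from single nodes by disjoint unions and joins. Cographs are perfect. The next lemma is standard.

**Lemma 2.2.** *If $G$ is a cograph, then $\mathrm{STAB}(G)$ has size $O(n)$ and $\mathrm{BP}(G)$ has size $O(n^2)$.*

*Proof.* The size of a Cartesian product is at most the sum of the sizes of its factors. By Balas [1], the convex hull of $k$ polytopes of sizes $s_1,\dots,s_k$ has size at most $s_1+\dots+s_k+k$.

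For a disjoint union, both polytopes are products. For the join of $G_1$ and $G_2$, the polytope $\mathrm{STAB}(G)$ is the convex hull of $\mathrm{STAB}(G_1)\times\{0\}$ and $\{0\}\times\mathrm{STAB}(G_2)$. By Remark 2.1, $\mathrm{BP}(G)$ is the convex hull of $\mathrm{BP}(G_1)\times\{0\}$, $\{0\}\times\mathrm{BP}(G_2)$, and $\mathrm{STAB}(G_1)\times\mathrm{STAB}(G_2)$. Each of the $n-1$ operations therefore adds $O(1)$ to the first size and $O(n)$ to the second. □

**2.2. The dependent set relaxation.** An edge set is *dependent* if no member of $\mathcal B(G)$ contains it. Let $A(G)$ be the graph on $E$ whose edges are the dependent pairs. The inequalities introduced in [9] are
$$0\le x(e)\le1\qquad\text{for } e\in E,\tag{1}$$
$$x(C)\le|C|-1\qquad\text{for minimal dependent sets } C,\tag{2}$$
$$x(C)\le1\qquad\text{for cliques } C\text{ of }A(G),\tag{3}$$
$$x(C)\le(|C|-1)/2\qquad\text{for node sets } C\text{ of odd cycles of }A(G),\tag{4}$$
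$$x(C)\le|C|-2\qquad\text{for edge sets } C\text{ of odd cycles of }G.\tag{5}$$

**Proposition 2.3.** *There are graphs on $n$ nodes for which the relaxation* (1)–(5) *has gap $\Omega(n^2/\log^4n)$.*

*Proof.* Include each edge independently with probability $1/2$, and let $k=\lceil50\log n\rceil$. With probability tending to 1, we have $m\ge n^2/5$, and all cliques and stable sets have at most $2\log n$ nodes. Since $n^{2k}(15/16)^{\binom k2}\to0$, we may also assume that $G$ has no $k$ disjoint edges any two of which are linked by an edge.

Let $C$ be a clique of $A(G)$. Then $C$ contains no matching of size $k$. Moreover, the other ends of the edges of $C$ at any one node form a clique of $G$. Hence $|C|\le4k\log n$. So the vector with all entries equal to $1/(4k\log n)$ satisfies (3). It satisfies the other inequalities because its entries are at most $1/3$. For unit weights its value is $\Omega(n^2/\log^2n)$, while the optimum is at most $4\log^2n$. □

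**2.3. Two upper bounds.** The first bound is the argument of [12] and [3], applied to edges. We do not claim that the set $F$ can be found in polynomial time.

**Proposition 2.4.** *Every graph has an edge set $F$ such that* (1) *and $x(F)\le\sqrt m$ define a relaxation with gap at most $2\sqrt m\le\sqrt2\,n$.*

*Proof.* Start with $F=E$. As long as some $B\in\mathcal B(G)$ has $|B\cap F|>\sqrt m$, replace $F$ by $F\setminus B$. At the end the inequality is valid. There are at most $\sqrt m$ steps, so $w(E\setminus F)\le\sqrt m\,\mathrm{opt}(w)$. Since $w(e)\le\mathrm{opt}(w)$ for every edge $e$, the edges of $F$ also contribute at most $\sqrt m\,\mathrm{opt}(w)$ to $wx$. □

The second bound balances two roundings, in the spirit of Peleg's algorithm for label cover [17].

**Proposition 2.5.** *If $\mathrm{STAB}(G)$ has size at most $s_0$, then the MIBSP on $G$ has a relaxation of size at most $(n+2)s_0+n^2$ and gap at most $2\sqrt n$.*

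*Proof.* Introduce vectors $y,y'\in\mathbb R^V$, and a vector $z^u\in\mathbb R^V$ for each $u\in V$. Impose
$$y,y'\in\mathrm{STAB}(G),\qquad z^u\in y(u)\,\mathrm{STAB}(G),\qquad z^u\le y',\qquad x(uv)=z^u(v)+z^v(u).$$
The second condition is expressed by multiplying the right-hand sides of a formulation of $\mathrm{STAB}(G)$ by $y(u)$. As $\mathrm{STAB}(G)$ is bounded, this is also correct when $y(u)=0$. An induced bipartite subgraph with color classes $S,S'$ is represented by $y=\chi^S$, $y'=\chi^{S'}$, and $z^u=y(u)y'$. So we have a relaxation of the stated size.

Put $w(uv)=0$ when $uv\notin E$. If $S$ and $S'$ are stable sets, possibly overlapping, then $S\cup S'$ induces a bipartite graph, and no edge arises from two different pairs in $S\times S'$. By bilinearity,
$$\sum_{u,v\in V}w(uv)\,a(u)\,a'(v)\le\mathrm{opt}(w)\qquad\text{for all }a,a'\in\mathrm{STAB}(G).\tag{6}$$
Now $wx=\sum_u\sum_vw(uv)z^u(v)$. If $y(u)\ge n^{-1/2}$, then $z^u\le\sqrt n\,y(u)y'$. By (6), these nodes $u$ together contribute at most $\sqrt n\,\mathrm{opt}(w)$. By (6) with $a=\chi^{\{u\}}$, every other node $u$ contributes at most $y(u)\,\mathrm{opt}(w)\le n^{-1/2}\mathrm{opt}(w)$. □

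## 3. Polyhedra of small size

In this section $\Omega$ is a finite set with the uniform probability measure, $\Gamma$ is a set with $q$ elements, and $I$ is a set with $M$ elements. We consider functions $\xi_i:\Omega\to\Gamma$, $i\in I$. In the applications, each $\omega\in\Omega$ describes a feasible solution, and the $\xi_i(\omega)$ are symbols that can be read from it.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Means of functions on $\Gamma$ are taken with respect to the uniform measure.

**Definition 3.1.** *Let $p\ge2$ be an even integer and let $\theta>0$. The family $(\xi_i)$ is $(p,\theta)$-concentrated if the following conditions hold.*

(a) *The $\xi_i$ are uniformly distributed and pairwise independent.*

(b) *For all functions $\varphi_i:\Gamma\to[-1,1]$ of mean zero, with $\Delta=\sum_i\mathbb E\varphi_i^2$, we have*
$$\Big\|\sum_i\varphi_i(\xi_i)\Big\|_p\le\sqrt{\theta\Delta}+\theta.$$

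We need two examples of such families. To verify them we use two standard inequalities, valid for $p\ge2$ (see [16, Chapters 9 and 10]). Here the $\varepsilon_i$ are independent uniform signs, independent of all other variables.

- *Symmetrization.* If the $Y_i$ are independent with mean zero, then $\|\sum Y_i\|_p\le2\|\sum\varepsilon_iY_i\|_p$.
- *Bonami's inequality.* A multilinear polynomial $g$ of degree at most $d$ in the $\varepsilon_i$ satisfies $\|g\|_p\le(p-1)^{d/2}\|g\|_2$.

The moment recursion in the next proof is of the kind used in [14].

**Lemma 3.2.** *Let $p\ge2$ be even.*

(i) *If the $\xi_i$ are uniform and any at most $p$ of them are independent, then the family is $(p,4p)$-concentrated.*

(ii) *If $a_1,\dots,a_k,a'_1,\dots,a'_k$ are independent and uniform in $\mathbb Z_q$, then the family of the $k^2$ sums $\xi_{ij}=a_i+a'_j$ is $(p,16p^2)$-concentrated.*

*Proof.* Condition (a) is clear in both cases. Let $X$ be the sum in condition (b), and let $Z$ be the sum of the squares of its terms.

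(i) Each term in the expansion of $\mathbb EX^p$ involves at most $p$ variables. So we may assume that the $\xi_i$ are mutually independent. Symmetrization and Bonami's inequality then give
$$\|X\|_p\le2\sqrt p\,\|Z\|_{p/2}^{1/2}.$$
Expand $Z^h$ and consider one product of $h$ terms. All but at most $h$ terms of $Z$ are independent of this product, and every term lies in $[0,1]$. Hence $\mathbb EZ^{h+1}\le(\Delta+h)\,\mathbb EZ^h$. It follows that $\|Z\|_{p/2}\le\Delta+p/2$, and so $\|X\|_p\le\sqrt{4p\Delta}+4p$.

(ii) For fixed $a'$, the $k$ sums $\sum_j\varphi_{ij}(\xi_{ij})$ are independent with mean zero. Symmetrize them with signs $\varepsilon_i$. For fixed $a$ and $\varepsilon$, the $k$ sums $\sum_i\varepsilon_i\varphi_{ij}(\xi_{ij})$ are again independent with mean zero. Symmetrize these with signs $\varepsilon'_j$. Bonami's inequality with $d=2$ yields
$$\|X\|_p\le4\Big\|\sum_{i,j}\varepsilon_i\varepsilon'_j\varphi_{ij}(\xi_{ij})\Big\|_p\le4p\,\|Z\|_{p/2}^{1/2}.$$
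The variable $\xi_{ij}$ is independent of $(\xi_{i_1j_1},\dots,\xi_{i_hj_h})$ unless $i\in\{i_1,\dots,i_h\}$ and $j\in\{j_1,\dots,j_h\}$. Hence $\mathbb EZ^{h+1}\le(\Delta+h^2)\,\mathbb EZ^h$. It follows that $\|Z\|_{p/2}\le\Delta+p^2/4$, and so $\|X\|_p\le\sqrt{16p^2\Delta}+2p^2$. □

For $b\in\Gamma^I$, let
$$N_b(\omega)=|\{i\in I:\xi_i(\omega)=b_i\}|.$$
From now on $b$ is chosen uniformly at random in $\Gamma^I$. The next lemma says that no $\omega$ agrees with a typical $b$ in many positions.

**Lemma 3.3.** *With probability at least $3/4$,*
$$\max_\omega N_b(\omega)\le\log|\Omega|+2M/q+2.$$

*Proof.* For fixed $\omega$ we have $\mathbb E_b\,2^{N_b(\omega)}=(1+1/q)^M\le2^{2M/q}$. Apply Markov's inequality and sum over $\omega$. □

In contrast, a polyhedron of small size contains an affine combination of solutions that behaves as if it agreed with $b$ in many positions.

**Theorem 3.4.** *Let $Q$ be a polyhedron of size at most $s$, and let $x_\omega\in Q$ for every $\omega\in\Omega$. Suppose that $(\xi_i)$ is $(p,\theta)$-concentrated with $2^p\ge sM$, and let $T\ge1$. Then, with probability at least $1-se^{11\theta-T}$ over $b$, there is a function $\lambda:\Omega\to\mathbb R$ such that*

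(i) $\sum_\omega\lambda(\omega)x_\omega\in Q$,

(ii) $\sum_\omega\lambda(\omega)N_b(\omega)\ge M/(2T)$, *and*

(iii) *if $q\ge M$, then $\lambda(\omega)N_b(\omega)\ge0$ for every $\omega$.*

*Proof.* Define
$$D_b(\omega)=1+\frac{qN_b(\omega)-M}{T}.$$
For every $b$ we have $\mathbb ED_b=1$ and $D_b\ge-M$. By pairwise independence,
$$\mathbb E[D_bN_b]=\frac Mq+\frac qT\,\mathrm{Var}\,N_b=\frac Mq+\frac MT\Big(1-\frac1q\Big)\ge\frac MT.\tag{7}$$

For the two claims below, fix a function $f:\Omega\to[0,2^p]$ with $\mathbb Ef=1$. For $\gamma\in\Gamma$, put
$$g_i(\gamma)=\mathbb E[f\mid\xi_i=\gamma]-1,\qquad\Lambda=\sum_i\mathbb E\min\{g_i^2,|g_i|\}.$$
Each $g_i$ has mean zero and is at least $-1$.

**Claim 1.** $\Lambda\le11\theta$.

*Proof.* Let $\psi_i=\min\{g_i,1\}$ and $\varphi_i=(\psi_i-\mathbb E\psi_i)/2$. Then $\varphi_i$ has mean zero and takes values in $[-1,1]$. Also,
$$\psi_i^2\le g_i\psi_i=\min\{g_i^2,|g_i|\}.$$
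Therefore $\sum_i\mathbb E\varphi_i^2\le\Lambda/4$. For $X=\sum_i\varphi_i(\xi_i)$ we obtain
$$\mathbb E[fX]=\sum_i\mathbb E[(1+g_i)\varphi_i]=\frac12\sum_i\mathbb E[g_i\psi_i]=\frac\Lambda2.$$
On the other hand, Jensen's inequality for the density $f$ and Definition 3.1 give
$$\mathbb E[fX]\le(\mathbb E[fX^p])^{1/p}\le2\|X\|_p\le\sqrt{\theta\Lambda}+2\theta.$$
Hence $\sqrt{\Lambda/\theta}\le1+\sqrt5$, and the claim follows. ∎

**Claim 2.** *The probability over $b$ that $\mathbb E[fD_b]<0$ is at most $e^{11\theta-T}$.*

*Proof.* We have $\mathbb E[fD_b]=1+T^{-1}\sum_ig_i(b_i)$. For $y\ge-1$,
$$e^{-y}\le1-y+\min\{y^2,|y|\}.$$
Indeed, for $|y|\le1$ this is the usual quadratic bound, and for $y\ge1$ the right-hand side equals 1. The $b_i$ are independent, so
$$\mathbb E_b\exp\Big(-\sum_ig_i(b_i)\Big)\le\prod_i\big(1+\mathbb E\min\{g_i^2,|g_i|\}\big)\le e^\Lambda.$$
Now apply Markov's inequality and Claim 1. ∎

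Write $Q$ as the projection of a polyhedron $\tilde Q$ defined by equations and exactly $s$ inequalities, adding redundant ones if necessary. Lift each $x_\omega$ to a point $\tilde x_\omega\in\tilde Q$. Let $f_j(\omega)\ge0$ be the slack of the $j$th inequality at $\tilde x_\omega$, and let $\omega_j$ maximize $f_j$. These choices do not depend on $b$.

Call $j$ *flat* if $0<f_j(\omega_j)\le2^p\,\mathbb Ef_j$. Apply Claim 2 to $f_j/\mathbb Ef_j$ for each flat $j$. With probability at least $1-se^{11\theta-T}$, we have $\mathbb E[f_jD_b]\ge0$ for all flat $j$. Fix such a $b$ and set
$$\lambda(\omega)=\frac{D_b(\omega)}{2|\Omega|}+\frac{|\{j:\omega_j=\omega\}|}{2s}.$$
These coefficients sum to 1. Hence $\tilde x=\sum_\omega\lambda(\omega)\tilde x_\omega$ satisfies the equations of $\tilde Q$, and its $j$th slack is
$$\sum_\omega\lambda(\omega)f_j(\omega)\ge\frac12\,\mathbb E[f_jD_b]+\frac{f_j(\omega_j)}{2s}.$$
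This is nonnegative if $j$ is flat. It is also nonnegative otherwise, because then
$$\mathbb E[f_jD_b]\ge-M\,\mathbb Ef_j\ge-M2^{-p}f_j(\omega_j)\ge-f_j(\omega_j)/s.$$
Thus $\tilde x\in\tilde Q$, which proves (i). Statement (ii) follows from (7) and $N_b\ge0$. Finally, if $q\ge M$ and $N_b(\omega)\ge1$, then $D_b(\omega)\ge1$. This proves (iii). □

## 4. Cographs

We apply Theorem 3.4 to the join of two disjoint unions of cliques. The weights encode a random system of two-variable linear equations, a familiar source of integrality gaps (see, for instance, [8]).

**Theorem 4.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some cograph $G$ on $n$ nodes has the following property. For every integer $s\ge n$, every relaxation of the MIBSP on $G$ of size at most $s$ has gap at least*
$$\frac{c\sqrt{n/\log n}}{\log^2s}.$$

*Proof.* Let $q$ be the largest integer with $2q^2\lceil\log q\rceil\le n$, and let $k=q\lceil\log q\rceil$. Then $q=\Theta(\sqrt{n/\log n})$. Let $H$ be the graph on $\{1,\dots,k\}\times\mathbb Z_q$ in which two nodes are adjacent when their first coordinates agree. Let $G$ be the join of two copies of $H$, together with $n-2kq$ isolated nodes. This is a cograph.

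Let $\Omega=\mathbb Z_q^k\times\mathbb Z_q^k$. For $\omega=(a,a')$, take the nodes $(i,a_i)$ on the first side and the nodes $(j,a'_j)$ on the second. They induce a complete bipartite graph, and we let $x_\omega$ be the incidence vector of its edge set. Put $\xi_{ij}(\omega)=a_i+a'_j$, so that $M=k^2$.

For $b=(b_{ij})$, define weights $w_b$ as follows. The cross edge between $(i,\alpha)$ on the first side and $(j,\beta)$ on the second has weight 1 if $\alpha+\beta=b_{ij}$. All other edges have weight 0. Then $w_bx_\omega=N_b(\omega)$. By Remark 2.1, an induced bipartite subgraph with a cross edge uses at most one node from each of the $2k$ cliques. Hence
$$\mathrm{opt}(w_b)=\max_\omega N_b(\omega).$$

Let $Q$ be a relaxation of size at most $s$. Let $p$ be the least even integer with $2^p\ge sM$, and put $\theta=16p^2$ and $T=11\theta+\ln(4s)$. Since $M\le n^2\le s^2$, we have $T=O(\log^2s)$. By Lemma 3.2(ii), Theorem 3.4 applies, and its conclusion holds with probability at least $3/4$. So some $b$ satisfies both this conclusion and that of Lemma 3.3. For this $b$, there is a point $x\in Q$ with $w_bx\ge k^2/(2T)$, whereas
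$$\mathrm{opt}(w_b)\le2k\log q+2k^2/q+2\le6k^2/q.$$
The gap of $Q$ is therefore at least $q/(12T)$. □

## 5. General graphs

By Proposition 2.5, a larger gap requires a graph whose stable set polytope has large size. We first construct a family with bounded independence on a small sample space, in which each symbol depends on only slightly more bits than it contains. The construction combines a code with an expanding set system, as is customary in lower bounds for hierarchies [18].

Let $\kappa$ be a sufficiently large integer, and put
$$M=q=2^\kappa,\qquad t=\big\lceil\sqrt{\kappa/\log\kappa}\,\big\rceil,\qquad K=\kappa+2t\lceil\log(2\kappa)\rceil.$$
Then $K\le2\kappa$, and both $K-\kappa$ and $\kappa/t$ are $O(\sqrt{\kappa\log\kappa})$.

**Lemma 5.1.** *Let $p\ge2$ and $\nu=K\lceil3Kp(3M)^{1/t}\rceil$. There are ordered $K$-element sets $S_1,\dots,S_M\subseteq\{1,\dots,\nu\}$ and a matrix $L\in\mathbb F_2^{\kappa\times K}$ with the following property. The functions*
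$$\xi_i:\mathbb F_2^\nu\to\mathbb F_2^\kappa,\qquad\xi_i(\omega)=L\,\omega|_{S_i},$$
*are uniformly distributed, and any at most $p$ of them are independent.*

*Proof.* At most $K^{2t}$ vectors of $\mathbb F_2^K$ have fewer than $2t$ nonzero entries. For a uniformly random $L$, the expected number of nonzero $\gamma\in\mathbb F_2^\kappa$ for which $\gamma^{\mathsf T}L$ is such a vector is less than $2^{\kappa-K}K^{2t}\le1$. Fix $L$ so that there is no such $\gamma$.

Split $\{1,\dots,\nu\}$ into $K$ groups of size $\ell=\nu/K$. Form each $S_i$ by choosing one element from each group, uniformly and independently. Consider a set $J$ of $h$ indices, where $1\le h\le p$, and reveal its $Kh$ choices one at a time. Given the earlier choices, each one repeats an earlier element with probability at most $p/\ell$. The probability of at least $th$ repetitions is thus at most
$$\binom{Kh}{th}\Big(\frac p\ell\Big)^{th}\le\Big(\frac{3Kp}{\ell}\Big)^{th}\le(3M)^{-h}.$$
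There are at most $M^h$ such sets $J$, and $\sum_{h\ge1}3^{-h}<1$. So we can fix the $S_i$ such that
$$\Big|\bigcup_{i\in J}S_i\Big|>(K-t)|J|\qquad\text{whenever }1\le|J|\le p.\tag{8}$$

It remains to show that any at most $p$ of the $\xi_i$ together form a surjective linear map. If not, there are a set $J$ with $1\le|J|\le p$ and nonzero vectors $\gamma_i$, $i\in J$, such that $\sum_{i\in J}\gamma_i^{\mathsf T}\xi_i$ is identically zero. Each linear form $\gamma_i^{\mathsf T}\xi_i$ involves at least $2t$ coordinates in $S_i$. These must cancel, so each of them also lies in another set $S_j$ with $j\in J$. Thus at least $2t|J|$ of the $K|J|$ incidences between these sets and their elements involve an element covered at least twice. The union then has at most $(K-t)|J|$ elements, contradicting (8). □

We turn this family into a graph by the construction of Feige, Goldwasser, Lovász, Safra, and Szegedy [11]. Let $\Omega=\mathbb F_2^\nu$. The graph $H$ has a node $(i,\sigma)$ for each $i\in\{1,\dots,M\}$ and each $\sigma\in\mathbb F_2^{S_i}$. Two nodes $(i,\sigma)$ and $(j,\tau)$ are adjacent if $\sigma$ and $\tau$ disagree on $S_i\cap S_j$. So $H$ has $2^{\kappa+K}$ nodes. Put
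$$W_\omega=\{(i,\omega|_{S_i}):1\le i\le M\},\qquad U_b=\{(i,\sigma):L\sigma=b_i\}.$$
Each $W_\omega$ is stable. Conversely, partial assignments that agree pairwise have a common extension, so every stable set of $H$ is contained in some $W_\omega$. Moreover,
$$|W_\omega\cap U_b|=N_b(\omega).\tag{9}$$

Cornaz and Mahjoub [9, Proposition 2.2] use the join of a graph with a copy of itself to square the stability number. We show that this operation also squares the gap obtained from Theorem 3.4.

**Theorem 5.2.** *There is a constant $c$ such that, for all sufficiently large $n$ and every integer $s\ge n$, some graph $G$ on $n$ nodes has the following property. Every relaxation of the MIBSP on $G$ of size at most $s$ has gap at least*
$$\frac{n}{2^{c\sqrt{\log n\log\log n}}\,\log^4s}.$$

*Proof.* Let $\kappa$ be the largest integer with $2^{\kappa+K+1}\le n$, and let $p$ be the least even integer with $2^p\ge sM$. Construct $H$ as above, and put
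$$T=44p+\ln(4s)+\nu.$$
Since $\nu\ge p\ge\log s$, we have $T=O(\nu)$. Since $p=O(\log s)$, the choice of the parameters gives
$$M^2\ge n\,2^{-O(\sqrt{\log n\log\log n})},\qquad\nu\le2^{O(\sqrt{\log n\log\log n})}\log s.\tag{10}$$

Let $G$ be the join of two copies of $H$, with isolated nodes added to reach $n$ nodes. For $\omega,\omega'\in\Omega$, take $W_\omega$ on the first side and $W_{\omega'}$ on the second. Let $x_{\omega,\omega'}$ be the incidence vector of the edge set of the complete bipartite graph that they induce.

Let $Q$ be a relaxation of size at most $s$. By Lemmas 5.1 and 3.2(i), the family $(\xi_i)$ is $(p,4p)$-concentrated. Each application of Theorem 3.4 to $Q$ therefore fails with probability at most $se^{44p-T}=e^{-\nu}/4$.

First, for each $\omega'\in\Omega$, apply Theorem 3.4 to the points $x_{\omega,\omega'}$, $\omega\in\Omega$. With probability at least $3/4$, the same $b$ works in all $2^\nu$ applications. By Lemma 3.3, we can fix such a $b$ with $\max N_b\le\nu+4$. For each $\omega'$ we obtain coefficients $\lambda_{\omega'}$ such that
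$$y_{\omega'}:=\sum_\omega\lambda_{\omega'}(\omega)\,x_{\omega,\omega'}\in Q,\qquad\beta(\omega'):=\sum_\omega\lambda_{\omega'}(\omega)N_b(\omega)\ge\frac M{2T}.$$

Next, apply Theorem 3.4 and Lemma 3.3 to the points $y_{\omega'}$, with a new random vector $b'$. We obtain $b'$ with $\max N_{b'}\le\nu+4$, and coefficients $\lambda'$ such that
$$x:=\sum_{\omega'}\lambda'(\omega')\,y_{\omega'}\in Q,\qquad\sum_{\omega'}\lambda'(\omega')N_{b'}(\omega')\ge\frac M{2T}.$$
As $q=M$, every term of the last sum is nonnegative by Theorem 3.4(iii).

Let $w$ give weight 1 to the cross edges between $U_b$ on the first side and $U_{b'}$ on the second, and weight 0 to all other edges. By (9), $wx_{\omega,\omega'}=N_b(\omega)N_{b'}(\omega')$. Hence
$$wx=\sum_{\omega'}\lambda'(\omega')N_{b'}(\omega')\,\beta(\omega')\ge\Big(\frac M{2T}\Big)^2.$$
By Remark 2.1, an induced bipartite subgraph of positive weight meets each side in a stable set, and so in a subset of some $W_\omega$. Thus $\mathrm{opt}(w)\le(\nu+4)^2$. The gap of $Q$ is at least
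$$\frac{M^2}{4T^2(\nu+4)^2}=\Omega(M^2/\nu^4),$$
and the theorem follows from (10). □

## 6. Polyhedral consequences and concluding remarks

Applying Theorem 3.4 only once gives the corresponding bound for node weights.

**Corollary 6.1.** *There is a constant $c$ such that, for all sufficiently large $n$ and every integer $s\ge n$, some graph $H$ on $n$ nodes has the following property. Every relaxation of $\mathrm{STAB}(H)$ or of $\mathrm{BP}(H)$ of size at most $s$ has gap at least*
$$\frac{\sqrt n}{2^{c\sqrt{\log n\log\log n}}\,\log^2s}.$$

*Proof.* Take $H$ and $T$ from the proof of Theorem 5.2, and add isolated nodes to $H$. Either relaxation contains all the vectors $\chi^{W_\omega}$. By Theorem 3.4, Lemma 3.3, and (9), there is a $b$ such that the relaxation has value at least $M/(2T)$ for the weights $\chi^{U_b}$, while every stable set has weight at most $\nu+4$. A node set that induces a bipartite graph then has weight at most $2(\nu+4)$. Now use (10). □

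So the exponent in the $O(\sqrt n)$ bound of [3] cannot be lowered by relaxations of size $2^{n^{o(1)}}$.

For a class of graphs, let $g(n,s)$ be the infimum of the numbers $\rho$ such that every $n$-node graph of the class has a relaxation of size at most $s$ and gap at most $\rho$.

**Corollary 6.2.** *There is a constant $C$ for which the following holds. Suppose that $s=2^{n^{o(1)}}$ and $s\ge Cn^2$. For perfect graphs, suppose also that $s\ge n^{C\log n}$. Then, for the induced bipartite subgraph problem, $g(n,s)$ is as follows.*

| Class | Node weights | Edge weights |
|---|---|---|
| cographs | $1$ | $n^{1/2+o(1)}$ |
| perfect graphs | at most $2$ | $n^{1/2+o(1)}$ |
| all graphs | $n^{1/2+o(1)}$ | $n^{1+o(1)}$ |

*Proof.* The lower bounds are Theorems 4.1 and 5.2 and Corollary 6.1.

The upper bounds for cographs follow from Lemma 2.2 and Proposition 2.5. If $G$ is perfect, then $\mathrm{STAB}(G)$ has size $n^{O(\log n)}$ by Yannakakis [19]. We then use Proposition 2.5 for edge weights and the relaxation $2\,\mathrm{STAB}(G)$ for node weights. For general graphs we use Proposition 2.4. Its proof, with nodes in place of edges, gives gap $2\sqrt n$ for node weights. □

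The lower bounds remain polynomial for larger relaxations. For fixed $\delta>0$ and size at most $2^{n^\delta}$, Theorems 5.2 and 4.1 give gaps $n^{1-4\delta-o(1)}$ and $n^{1/2-2\delta-o(1)}$. We do not know the optimal dependence on $\delta$.

Cornaz and Mahjoub point out that their approach adapts to the maximum induced acyclic subgraph problem. Theorem 5.2 carries over to that problem with arc weights, provided that circuits of length two are allowed. Orient the cross edges from the first side to the second, and replace every other edge by two opposite arcs. A node set then induces an acyclic subdigraph exactly when it meets each side in a stable set, and the proof is unchanged.

Finally, the instances in Theorem 4.1 are instances of the MaxRep problem, which Charikar, Hajiaghayi, and Karloff [7] approximate within $O(n^{1/3})$ in polynomial time. So on these graphs, with 0-1 weights on the cross edges, every linear relaxation of size $2^{n^{o(1)}}$ has a polynomially worse guarantee than a known algorithm. Our proofs do not cover semidefinite relaxations. It would be interesting to know whether these can lower the exponent $1/2$ on all perfect graphs.

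## References

[1] E. Balas, *Disjunctive programming and a hierarchy of relaxations for discrete optimization problems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 466–486.

[2] F. Barahona and A. R. Mahjoub, *Facets of the balanced (acyclic) induced subgraph polytope*, Math. Programming, 45 (1989), pp. 21–33.

[3] A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, *No small linear program approximates vertex cover within a factor $2-\varepsilon$*, Math. Oper. Res., 44 (2019), pp. 147–172; arXiv:1503.00753.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Math. Oper. Res., 40 (2015), pp. 756–772.

[5] M. Braverman and A. Moitra, *An information complexity approach to extended formulations*, in Proceedings of STOC, 2013.

[6] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, J. ACM, 63 (2016), article 34.

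[7] M. Charikar, M. Hajiaghayi, and H. Karloff, *Improved approximation algorithms for label cover problems*, Algorithmica, 61 (2011), pp. 190–206.

[8] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proceedings of STOC, 2009.

[9] D. Cornaz and A. R. Mahjoub, *The maximum induced bipartite subgraph problem with edge weights*, SIAM J. Discrete Math., 21 (2007), pp. 662–675.

[10] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei, *Polyhedral extended formulations that approximate the Gomory closure for packing problems*, preprint, arXiv:2607.09222, 2026.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, J. ACM, 43 (1996), pp. 268–292.

[12] U. Feige and S. Jozeph, *Demand queries with preprocessing*, in Proceedings of ICALP, 2014.

[13] P. Fouilhoux and A. R. Mahjoub, *Polyhedral results for the bipartite induced subgraph problem*, Discrete Appl. Math., 154 (2006), pp. 2128–2149.

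[14] S. Janson, K. Oleszkiewicz, and A. Ruciński, *Upper tails for subgraph counts in random graphs*, Israel J. Math., 142 (2004), pp. 61–92.

[15] P. K. Kothari, R. Meka, and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, in Proceedings of STOC, 2017.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] D. Peleg, *Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems*, J. Discrete Algorithms, 5 (2007), pp. 55–64.

[18] M. Tulsiani, *CSP gaps and reductions in the Lasserre hierarchy*, in Proceedings of STOC, 2009.

[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

[20] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, preprint, arXiv:2612.35578, 2026.
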